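\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\numberwithin{equation}{section}

\title[On logarithmic Sobolev inequalities for random walks]%
{On logarithmic Sobolev inequalities\\ for random walks on the Heisenberg group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Dil}{dil}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Ent}{\mathbf{Ent}}
\DeclareMathOperator{\Esp}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dH}{\mathbb{H}}
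\newcommand{\dR}{\mathbb{R}}

\begin{document}

\begin{abstract}
  The method of Gross approximates the heat kernel of the Heisenberg group by a
  Gaussian random walk. We ask whether this walk itself satisfies the
  sub-elliptic logarithmic Sobolev inequality of Hong-Quan Li. We prove that it
  does as soon as it has two increments, with a constant which, after
  normalization, does not depend on their number. This extends to all Carnot
  groups of step two, for sufficiently many centered horizontal increments whose
  potential is dissipative and has a gradient of linear growth. It does not
  extend to step three: on a free Carnot group with at least three generators
  and step at least three, the Gaussian walk satisfies no such inequality for
  any number $n\geq3$ of increments, although its limit does. Finally, on every
  Carnot group, if a centered density with two-sided Gaussian bounds satisfies
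  the inequality, then so does its $n$-th convolution power, with a constant
  linear in $n$.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{The random walk and our main results}\label{se:intro}

In this note, we study sub-elliptic logarithmic Sobolev inequalities for a
random walk after finitely many increments. On $\dR^d$, the inequality passes
from a measure to its $n$-th convolution power by tensorization, and Gross
\cite{Gross} combined this with the Central Limit Theorem to reach the Gaussian
law. Bonnefont, Chafaï and Herry \cite{BCH} carried out this program on the
Heisenberg group. There, tensorization produces an energy which contains
vertical derivatives, weighted by the earlier positions of the walk. They
compare it with the purely horizontal energy in the inequality of Li \cite{Li},
which was obtained from precise heat kernel estimates.

This leaves a question. Is the horizontal inequality a property of the
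diffusion limit only, or does the walk already have it, in a way that
tensorization fails to detect? We show that the walk has it on the Heisenberg
group (Theorem~\ref{th:H}) and in step two (Theorem~\ref{th:two}), and that the
answer changes in step three (Theorem~\ref{th:three}).

\subsection*{The model}

\subsubsection*{The Gaussian walk on $\dH$}
We realize the Heisenberg group $\dH$ as $\dR^3$ with
\[
(x,y,z)\cdot(x',y',z')=\bigl(x+x',y+y',z+z'+\tfrac12(xy'-yx')\bigr),
\]
and we use the left-invariant fields $X=\partial_x-\frac y2\partial_z$,
$Y=\partial_y+\frac x2\partial_z$, $Z=\partial_z$. For $\beta\geq0$, let
$\gamma_n^\beta$ be the law of the product of $n$ independent centered Gaussian
vectors with covariance $\frac1n\mathrm{diag}(1,1,\beta^2)$. This is the measure
used in \cite[Section~3]{BCH}. As $n\to\infty$, it converges to the heat kernel
measure of $\frac12(X^2+Y^2+\beta^2Z^2)$ at time one.

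\subsubsection*{Carnot groups}
Let $\dG$ be a non commutative Carnot group, with identity $e$, dilations
$\Dil_\lambda$, homogeneous dimension $Q$ and Haar measure $\mathrm{d}g$. Its
first layer is a Euclidean space $\dR^d$, which we regard as a subset of $\dG$
through the exponential map. We write $\nabla$ for the left-invariant
horizontal gradient and $|g|$ for the Carnot\,--\,Carathéodory distance from $e$
to $g$. We set $B(g,r)=\{h:|g^{-1}h|<r\}$ and $B(r)=B(e,r)$. On $\dH$ we have
$\nabla=(X,Y)$, and $|g|^2$ is comparable to $x^2+y^2+|z|$.

Given a probability measure $\mu$ on $\dG$, we denote by $S_n=\xi_1\cdots\xi_n$
the walk with independent increments of law $\mu$. Its law is $\mu^{*n}$. We
call $\mu$ \emph{centered} if its projection on the first layer has mean zero.

\subsubsection*{Logarithmic Sobolev inequalities}
A probability measure $\nu$ on $\dG$ satisfies $\LS(C)$ if, for all
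$f\in\mathcal{C}_c^\infty(\dG)$,
\[
\Ent_\nu(f^2):=\int\!f^2\log\frac{f^2}{\int\!f^2\dd\nu}\dd\nu
\leq C\int\!|\nabla f|^2\dd\nu .
\]
By scaling, $\LS(Cn)$ for $S_n$ is the same as $\LS(C)$ for
$\Dil_{1/\sqrt n}S_n$. We say that $\nu$ has \emph{Gaussian bounds} if it has a
density $p$ such that, for some $A\geq1$,
\begin{equation}\label{eq:G}\tag{G}
  A^{-1}\e^{-A|g|^2}\leq p(g)\leq A\e^{-|g|^2/A},\qquad g\in\dG.
\end{equation}

\subsection*{Main results}

\begin{theorem}[Logarithmic Sobolev inequality for the walk]\label{th:H}
  There is a constant $C$ such that for all $n\geq2$, $\beta\geq0$ and
  $f\in\mathcal{C}_c^\infty(\dH)$,
  \begin{equation}\label{eq:main}
    \Ent_{\gamma_n^\beta}(f^2)\leq
    \int\!\Bigl(C\bigl((Xf)^2+(Yf)^2\bigr)+2\beta^2(Zf)^2\Bigr)\dd\gamma_n^\beta.
  \end{equation}
  For $n=1$ and $\beta=0$, the inequality is false whatever the value of $C$.
\end{theorem}

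Neither the Gaussian law of the increments nor the particular group is
essential.

\begin{theorem}[Step two]\label{th:two}
  Let $\dG$ have step two, with layers of dimensions $d$ and $q$. Let
  $\mu=\e^{-V-V_1}\mathrm{d}x$ be a centered probability measure on the first
  layer, where $V_1$ is bounded and $V$ is $\mathcal{C}^1$ and satisfies, for
  some $A\geq1$,
  \begin{equation}\label{eq:V}
    |V'(x)|\leq A(1+|x|)\quad\text{and}\quad x\cdot V'(x)\geq|x|^2/A-A,
    \qquad x\in\dR^d.
  \end{equation}
  Here $V'$ is the Euclidean gradient. Then there is a constant $C$ such that
  $\mu^{*n}$ satisfies $\LS(Cn)$ for all $n\geq n_0:=2d(q+1)+1$.
\end{theorem}

On the other hand, the restriction on the step cannot be removed.

\begin{theorem}[Failure in step three]\label{th:three}
  Let $\dG$ be a free Carnot group with at least three generators and step at
  least three. Let $\mu$ be the standard Gaussian law on its first layer. Then
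  for every $n\geq3$, there is no finite $C$ such that $\mu^{*n}$ satisfies
  $\LS(C)$.
\end{theorem}

The horizontal increments of these theorems are singular measures on $\dG$. When
the increments have Gaussian bounds and satisfy the inequality themselves, the
Euclidean stability by convolution survives in every step, up to a constant
factor.

\begin{theorem}[Stability by convolution]\label{th:conv}
  On any Carnot group, let $\mu$ be a centered probability measure which has
  Gaussian bounds and satisfies $\LS(C_0)$ for some $C_0$. Then there is a
  constant $C$, depending on $\dG$ and $\mu$, such that $\mu^{*n}$ satisfies
  $\LS(Cn)$ for all $n\geq1$.
\end{theorem}

\subsection*{Structure of the paper}
Section~\ref{se:comp} relates these statements to earlier work.
Section~\ref{se:U} reduces the logarithmic Sobolev inequality to a weighted
$L^2$ bound. Section~\ref{se:unif} shows, by a study of the bridge of the walk,
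that if this bound holds for each large $n$ then it holds uniformly in $n$.
Sections~\ref{se:H} to~\ref{se:conv} then deal with a fixed $n$, and prove the
four theorems in order.

\section{Discussion and comparison with other inequalities}\label{se:comp}

\subsubsection*{Novelty}
We know of no earlier horizontal logarithmic Sobolev inequality for the measures
$\gamma_n^0$, even with a constant depending on $n$. Letting $n\to\infty$ in
\eqref{eq:main} with $\beta=0$ gives the inequality of Li. This inequality is
therefore within reach of the Central Limit Theorem, as Gross's is. The proof
uses no property of the heat kernel beyond continuity and positivity. Unlike the
constant in \cite[Theorem~1.1]{BCH}, ours is not explicit.

\subsubsection*{Comparison with the inequalities for the heat kernel}
Li's inequality follows from his gradient bound $|\nabla P_tf|\leq CP_t|\nabla
f|$ on $\dH$, see \cite{Li,BBBC}. This bound was extended to H-type groups by
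Eldredge \cite{Eldredge} and to further groups of step two by Mao and Zhang
\cite{MZ}. Recently Baudoin and Yang \cite[Theorem~E]{BY} proved it on every
Carnot group. So the heat kernel measure always satisfies a horizontal
logarithmic Sobolev inequality.

This does not settle the matter for the walk. The inequality is sensitive to the
region $|S_n|\gg n$, where the walk is governed by polygons with $n$ sides
rather than by geodesics. Indeed, Theorem~\ref{th:three} exhibits walks for
which it fails at every time $n\geq3$ and holds in the limit.

The closest argument to ours is that of \cite[Section~4]{BY}. It uses bridge
measures and the estimate $t\,\partial_t\log p_t(g)\geq c|g|^2/t-C$ to obtain a
weighted Poincaré inequality, see Lemmas~4.5 and~4.8 there. The lower bound in
our Lemma~\ref{le:ratio} is a discrete time counterpart of that estimate. For a
walk there is no Li\,--\,Yau inequality at our disposal and $\nabla$ is not tied
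to the generator, so we work directly with blocks of increments.

\subsubsection*{Comparison with stability by convolution}
On $\dR^d$, logarithmic Sobolev constants are subadditive under convolution, see
\cite[Section~3.2]{Chafai} and the refinement in \cite{CW}. The possibility of
an extension to Lie groups is mentioned in \cite{Chafai}. The Euclidean proof
breaks down on $\dG$ because $\nabla$ does not commute with right translations.

Theorem~\ref{th:conv} applies, on any $\dG$, to every centered density
comparable to the heat kernel, by \cite{BY} and the perturbation lemma of
\cite{HS}. That lemma alone would give a constant exponential in $n$. On $\dH$,
the theorem also applies to the densities $c\,\e^{-a|g|^2}$, by
\cite[Corollary~4.1]{HZ}. Gaussian bounds alone do not imply the inequality, see
\cite[Theorem~6.3]{HZ}.

\subsubsection*{Order of the constant and centering}
Linear functions of the first layer show that the order $n$ is optimal in
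Theorems~\ref{th:two} and~\ref{th:conv}. Centering cannot be dropped from
Theorem~\ref{th:two}. On $\dH$, take horizontal increments
$(x_j,y_j)$ of law $\mathcal{N}((1,0),I_2)$, and $f=z-ny/2$. Then
$\Esp|\nabla f|^2(S_n)=n/2$, while the component of $f(S_n)$ in the first chaos
is $\sum_j(j-n-\frac12)y_j$, so that $\Var f(S_n)\geq n^3/4$. Already the
Poincaré constant is then at least $n^2/2$.

\subsubsection*{Open questions}
We do not know whether the Gaussian walk satisfies the inequality on the Engel
group, nor whether it satisfies a horizontal Poincaré inequality on the groups
of Theorem~\ref{th:three}. The threshold $n_0$ is not optimal, as
Theorem~\ref{th:H} shows.

\section{Reduction to a weighted bound}\label{se:U}

From now on, $c$ and $C$ are positive constants which may change from line to
line. They may depend on $\dG$ and $\mu$. They depend on the number of
increments only when this number has been fixed. Statements on densities and
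conditional laws are meant almost everywhere. By truncation, our inequalities
extend to bounded smooth functions with bounded gradient. For absolutely
continuous measures, they extend to bounded Lipschitz functions by
mollification.

We use the Sobolev inequality \cite[Chapter~IV]{VSC} and the Poincaré inequality
of Jerison \cite{Jerison}. With $s=Q/(Q-2)$, and $f_B$ the Haar mean of $f$ on a
ball $B$ of radius $r$, they read
\begin{equation}\label{eq:SP}
  \Bigl(\int\!|f|^{2s}\dd g\Bigr)^{1/s}\leq C\int\!|\nabla f|^2\dd g
  \quad\text{and}\quad
  \int_B(f-f_B)^2\dd g\leq Cr^2\int_B|\nabla f|^2\dd g,
\end{equation}
the first one being for compactly supported $f$. Following Hebisch and
Zegarliński \cite{HZ}, we say that $\nu$ satisfies the \emph{U-bound} if, for
some $A\geq1$ and all $f\in\mathcal{C}_c^\infty(\dG)$,
\begin{equation}\label{eq:U}\tag{U}
  \int\!f^2|g|^2\dd\nu\leq A\int\!(|\nabla f|^2+f^2)\dd\nu.
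\end{equation}
We say that $\nu$ has a \emph{Gaussian moment} if
$\int\e^{a|g|^2}\mathrm{d}\nu<\infty$ for some $a>0$. Since
$|hh'|^2\leq2|h|^2+2|h'|^2$, property \eqref{eq:G} is preserved by convolution,
on either side, with a measure having a Gaussian moment.

The next lemma is a variant of \cite[Theorems~3.1, 4.1 and~4.4]{HZ} which needs
no bound on the gradient of the density.

\begin{lemma}[Criterion]\label{le:crit}
  If $\nu$ has a Gaussian moment and satisfies $\LS(C)$ for some $C$, then it
  satisfies \eqref{eq:U}. Conversely, \eqref{eq:G} and \eqref{eq:U} imply
  $\LS(C)$, with $C$ depending only on $A$ and $\dG$.
\end{lemma}

\begin{proof}
  The first claim follows from the entropy inequality
  \[
  a\int\!f^2|g|^2\dd\nu\leq\Ent_\nu(f^2)+\int\!f^2\dd\nu\,\log\int\!\e^{a|g|^2}\dd\nu.
  \]
  For the converse, let $\omega$ be a Lipschitz function, positive almost
  everywhere, with $\omega^2+|\nabla\omega|^2\leq Cp$. If $\int f^2\dd\nu=1$,
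  then Jensen's inequality for $f^2\nu$ and the Sobolev inequality give
  \[
  \int\!f^2\log\frac{|f|^{2s-2}\omega^{2s}}{p}\dd\nu
  \leq\log\int\!|f\omega|^{2s}\dd g
  \leq C\int\!(|\nabla f|^2+f^2)\dd\nu.
  \]
  Hence, for every $f$,
  \begin{equation}\label{eq:def}
    (s-1)\Ent_\nu(f^2)\leq\int\!f^2\log\frac{p}{\omega^{2s}}\dd\nu
    +C\int\!(|\nabla f|^2+f^2)\dd\nu.
  \end{equation}
  Take $\omega=\e^{-A|g|^2}$. The logarithm is then at most $C(1+|g|^2)$, and
  \eqref{eq:U} yields the defective inequality
  $\Ent_\nu(f^2)\leq C\int(|\nabla f|^2+f^2)\dd\nu$.

  Next let $B=B(\sqrt{2A})$ and $F=f-f_B$. By \eqref{eq:U} we have
  $\int_{B^c}F^2\dd\nu\leq\frac12\int(|\nabla f|^2+F^2)\dd\nu$. By \eqref{eq:G}
  and \eqref{eq:SP} we have $\int_BF^2\dd\nu\leq C\int|\nabla f|^2\dd\nu$. Thus
  $\nu$ satisfies a Poincaré inequality. We conclude with the lemma of Rothaus
  \cite{Rothaus}, which states that
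  $\Ent_\nu(f^2)\leq\Ent_\nu((f-\int f\dd\nu)^2)+2\Var_\nu(f)$.
\end{proof}

\begin{lemma}[Growth of balls]\label{le:growth}
  Let $\nu$ satisfy \eqref{eq:U}, and set $K=\sqrt{10A}$. If $R\geq K$,
  $0<\rho<\rho'$ and $B(g,\rho')\cap B(R)=\emptyset$, then
  \[
  \nu(B(g,\rho'))\geq2^{R(\rho'-\rho)/K-1}\,\nu(B(g,\rho)).
  \]
\end{lemma}

\begin{proof}
  Let $t=K/R$ and suppose that $\rho+t\leq\rho'$. By mollifying a function of
  the distance to $g$, we get a smooth $0\leq f\leq1$, equal to $1$ on
  $B(g,\rho)$ and supported in $B(g,\rho+t)$, with $|\nabla f|\leq2/t$. Then
  \eqref{eq:U} gives
  \[
  R^2\nu(B(g,\rho))\leq A(4R^2/K^2+1)\,\nu(B(g,\rho+t))
  \leq\tfrac12R^2\nu(B(g,\rho+t)).
  \]
  We iterate this $\lfloor(\rho'-\rho)/t\rfloor$ times.
\end{proof}

\section{Uniformity in the number of increments}\label{se:unif}

This section is devoted to the following substitute for tensorization.

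\begin{proposition}[Uniformity]\label{pr:unif}
  Let $\mu$ be a centered probability measure with a Gaussian moment on a Carnot
  group, and let $k\geq1$. Suppose that for each $m\geq k$, the measure
  $\mu^{*m}$ satisfies \eqref{eq:G} and \eqref{eq:U}, with constants which may
  depend on $m$. Then there is a constant $C$ such that $\mu^{*n}$ satisfies
  $\LS(Cn)$ for all $n\geq k$.
\end{proposition}

We denote by $p_m$ the density of $\mu^{*m}$, for $m\geq k$. Bounds such as
those of the next lemma are classical for compactly supported densities
\cite{HSC,Alex}. Our increments are unbounded, so we include a proof along the
usual lines.

\begin{lemma}[Gaussian bounds]\label{le:gauss}
  There is an integer $A$ such that for all $m\geq k$ and $g\in\dG$,
  \begin{equation}\label{eq:pm}
    A^{-1}m^{-Q/2}\e^{-A|g|^2/m}\leq p_m(g)\leq Am^{-Q/2}\e^{-|g|^2/(Am)}.
  \end{equation}
\end{lemma}

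\begin{proof}
  We may assume that $k=1$. Indeed, we can replace $\mu$ by $\mu^{*k}$, and
  afterwards convolve with $\mu^{*i}$, $0\leq i<k$, which only changes $A$.

  \emph{Uniform bound and regularity.} Set $R_hu(g)=u(gh)$ and
  $D(u)=\int_{B(2)}\|R_hu-u\|_2^2\dd h$. The density $p_1$ is bounded below on
  $B(3)$, so
  \begin{equation}\label{eq:D}
    \|u\|_2^2-\|u*p_1\|_2^2
    =\frac12\iint\|R_{y'y^{-1}}u-u\|_2^2\,p_1(y)p_1(y')\dd y\dd y'\geq cD(u).
  \end{equation}
  For $|h|<1$, write $h=h'(h'^{-1}h)$ and average over $h'\in B(1)$. This gives
  $\|R_hu-u\|_2^2\leq CD(u)$. Cutting a geodesic into pieces, we get
  $\|R_hu-u\|_2\leq C(1+|h|)D(u)^{1/2}$ for all $h$. Averaging over $B(\rho)$
  then yields
  \[
  \|u\|_2^2\leq C\rho^2D(u)+C\rho^{-Q}\|u\|_1^2,\qquad\rho\geq1.
  \]
  Let $a_m=\|p_m\|_2^2$, and take $u=p_m$ and $\rho$ a large multiple of
  $a_m^{-1/Q}$. By \eqref{eq:D}, $a_m-a_{m+1}\geq ca_m^{1+2/Q}$, whence
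  $a_m\leq Cm^{-Q/2}$. Since $R_h$ commutes with convolution on the left,
  $D(p_m)$ is nonincreasing, and \eqref{eq:D} gives $D(p_m)\leq Cm^{-1-Q/2}$.
  Writing $p_m=p_{\lfloor m/2\rfloor}*p_{\lceil m/2\rceil}$ and using the
  Cauchy\,--\,Schwarz inequality, we obtain for $m\geq2$
  \begin{equation}\label{eq:reg}
    p_m\leq Cm^{-Q/2}\quad\text{and}\quad
    |p_m(gh)-p_m(g)|\leq C(1+|h|)m^{-(Q+1)/2}.
  \end{equation}

  \emph{Upper bound.} Let $\phi$ be a smooth function which agrees, outside a
  compact set, with a smooth homogeneous norm. Its horizontal derivatives of
  orders one and two are bounded. For $\lambda>0$, set
  $\phi_\lambda=\phi\circ\Dil_\lambda$ and
  $\Delta=\phi_\lambda(g\xi_1)-\phi_\lambda(g)$. Let $\bar\xi_1$ be the
  projection of $\xi_1$ on the first layer. Integration along a geodesic gives
  \[
  |\Delta|\leq C\lambda|\xi_1|\quad\text{and}\quad
  |\Delta-\bar\xi_1\cdot\nabla\phi_\lambda(g)|\leq C\lambda^2|\xi_1|^2.
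  \]
  Since $\mu$ is centered and has a Gaussian moment,
  $\Esp\e^\Delta\leq1+\Esp\Delta+\Esp(\Delta^2\e^{|\Delta|})\leq\e^{C\lambda^2}$.
  Hence $\Esp\e^{c\lambda|S_m|}\leq C\e^{C\lambda^2m}$, and
  $\Prob(|S_m|\geq t)\leq C\e^{-ct^2/m}$. If $S_m=g$, then one of the two halves
  of the product has norm at least $|g|/2$. We apply the tail bound to this half
  and the uniform bound to the other.

  \emph{Lower bound.} By the Central Limit Theorem \cite{SV,Raugi},
  $\Dil_{1/\sqrt m}S_m$ converges in law to a left-invariant diffusion at time
  one. Its second order part is given by the covariance of $\bar\xi_1$, which is
  positive definite, and its drift lies in the second layer. By Hörmander's
  theorem and the support theorem, this diffusion has at each time a continuous
  density which is positive on a dense open set. By the semigroup property, the
  density is positive everywhere. By \eqref{eq:reg}, the rescaled densities
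  converge to it locally uniformly. Using \eqref{eq:G} for small $m$, we get
  $p_m\geq cm^{-Q/2}$ on $B(5\sqrt m)$ for all $m\geq1$.

  If $\sqrt m\leq|g|\leq m$, set $N=\lceil|g|^2/m\rceil$ and $\tau=m/N$. Cut the
  walk into $N$ blocks of $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$ increments.
  Force it through balls of radius $\sqrt\tau$, centered at equally spaced
  points of a geodesic from $e$ to $g$. Each block has then norm at most
  $3\sqrt\tau<5\sqrt{\lfloor\tau\rfloor}$, and so $p_m(g)\geq c^Nm^{-Q/2}$. If
  $|g|>m$, the same argument with $N=m$, unit balls and \eqref{eq:G} gives
  $p_m(g)\geq c^m\e^{-Cm(2+|g|/m)^2}\geq\e^{-C|g|^2/m}$.
\end{proof}

Let $\Xi$ be a \emph{block} of the walk, that is a product
$\xi_{i+1}\cdots\xi_{i+\ell}$ with $\ell\geq k$ and $i+\ell\leq n$. For every
$\varphi\geq0$,
\begin{equation}\label{eq:bayes}
  \Esp(\varphi(\Xi)\mid S_n=g)\,p_n(g)
  =\bigl(\mu^{*i}*(\varphi p_\ell)*\mu^{*(n-i-\ell)}\bigr)(g).
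\end{equation}
So if $\varphi p_\ell\leq Cp_{\ell'}$, the right hand side is at most
$Cp_{n+\ell'-\ell}(g)$, wherever the block is located. This is what replaces
commutativity. In the rest of the section, $v=|g|/n$ is the mean speed needed to
reach $g$, and $m_0=4A^2k$.

\begin{lemma}[Adding increments]\label{le:ratio}
  For all $m_0\leq m\leq n/4$ and $g\in\dG$,
  \[
  c\,\e^{cmv^2}p_n(g)\leq p_{n+m}(g)\leq C\e^{Cmv^2}p_n(g).
  \]
\end{lemma}

\begin{proof}
  For the lower bound, we lengthen a fast block. Let
  $\ell=\lfloor m/(4A^2)\rfloor$, and cut $S_n$ into $N=\lfloor n/\ell\rfloor$
  blocks $\Xi_j$ of lengths $\ell_j\in[\ell,2\ell]$. Let
  $\varphi(y)=\e^{|y|^2/(4A\ell)}$. By \eqref{eq:pm},
  \[
  \varphi(y)p_{\ell_j}(y)\leq A\ell^{-Q/2}\e^{-|y|^2/(4A\ell)}\leq Cp_{\ell_j+m}(y).
  \]
  Hence $\Esp(\varphi(\Xi_j)\mid S_n=g)\,p_n(g)\leq Cp_{n+m}(g)$ for every $j$.
  On the event $S_n=g$ we have $\frac1N\sum_j|\Xi_j|\geq\ell v$, and by
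  convexity $\frac1N\sum_j\varphi(\Xi_j)\geq\e^{\ell v^2/(4A)}$. It remains to
  average over $j$.

  For the upper bound, we shorten a slow block of $S_{n+m}$. Let
  $\Xi_1,\ldots,\Xi_N$ be its first $N=\lfloor n/(4m)\rfloor$ blocks of length
  $2m$, and let $T=\sum_j|\Xi_j|^2/(4Am)$. Then $\Esp\e^T\leq C^N$, and the
  product of the remaining increments has a density bounded by $Cn^{-Q/2}$.
  Thus
  \[
  \exp\Esp(T\mid S_{n+m}=g)\leq\frac{C^{N+1}n^{-Q/2}}{p_{n+m}(g)}
  \leq C^{N+1}\e^{Anv^2}.
  \]
  As $n\leq8mN$, there is an index $j$ such that
  $\Esp(|\Xi_j|^2\mid S_{n+m}=g)\leq Cm(1+mv^2)$. Now
  $\e^{-A|y|^2/m}p_{2m}(y)\leq A^2p_m(y)$. By \eqref{eq:bayes} and Jensen's
  inequality,
  \[
  A^2\frac{p_n(g)}{p_{n+m}(g)}\geq\Esp\bigl(\e^{-A|\Xi_j|^2/m}\mid S_{n+m}=g\bigr)
  \geq\e^{-C(1+mv^2)}.\qedhere
  \]
\end{proof}

It follows that the bridge arrives at its end point with a speed of order $v$.
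We set $m_1=2m_0$ and $K_1=8A^2$.

\begin{lemma}[Terminal speed of the bridge]\label{le:speed}
  There is $\veps>0$ such that for all $m_1\leq m\leq n/K_1$, the last block
  $\Xi=S_{n-m}^{-1}S_n$ satisfies
  \[
  \Prob(|\Xi|\leq\veps mv\mid S_n=g)\leq C\e^{-cmv^2}
  \quad\text{and}\quad
  \Esp\bigl(\e^{|\Xi|^2/(2Am)}\mid S_n=g\bigr)\leq C\e^{Cmv^2}.
  \]
\end{lemma}

\begin{proof}
  Let $m'=\lceil m/2\rceil$ and $\veps\leq1$. If $|y|\leq\veps mv$ then
  $|gy^{-1}|\geq|g|/2$, and Lemma~\ref{le:ratio} and \eqref{eq:pm} give
  \[
  p_{n-m}(gy^{-1})\leq C\e^{-cmv^2}p_{n-m'}(gy^{-1})
  \quad\text{and}\quad
  p_m(y)\leq A^2\e^{2A\veps^2mv^2}p_{m'}(y).
  \]
  We multiply these bounds and integrate in $y$. For $\veps$ small, this is the
  first claim. For the second one, we have
  $\e^{|y|^2/(2Am)}p_m(y)\leq Cp_{2A^2m}(y)$. By \eqref{eq:bayes}, the
  expectation is at most $Cp_{n+(2A^2-1)m}(g)/p_n(g)$, and
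  Lemma~\ref{le:ratio} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:unif}]
  Lemma~\ref{le:crit} covers any finite set of values of $n$, so we assume that
  $n\geq K_1m_1$. Below, $f$ and $\nabla f$ are evaluated at $S_n$ inside
  expectations. We claim that there is $L\geq1$ such that
  \begin{equation}\label{eq:shell}
    \sigma^2\Esp f^2\leq C\Esp|\nabla f|^2
  \end{equation}
  whenever $\sigma^2\geq\sigma_*^2:=2K_1L/n$ and $f$ is Lipschitz and supported
  in the shell $\{\sigma\leq v\leq4\sigma\}$.

  Let $m=\max(m_1,\lceil L/\sigma^2\rceil)$, so that $m\leq n/K_1$ and
  $m\sigma^2\geq L$. Let $\Xi=S_{n-m}^{-1}S_n$. By Lemma~\ref{le:speed}, if $L$
  is large then for $g$ in the shell,
  \begin{equation}\label{eq:quarter}
    \Prob(|\Xi|\leq\veps m\sigma\mid S_n=g)\leq1/4.
  \end{equation}
  By \eqref{eq:pm}, there is a constant $C_1$, independent of $m$ and $L$, such
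  that $(F_{B(\sqrt m)})^2\leq C_1\int F^2p_m\dd y$ for all $F$. Again by
  \eqref{eq:pm}, we can fix $L$ so large that, in addition to
  \eqref{eq:quarter},
  \begin{equation}\label{eq:L}
    2C_1\Prob(|\Xi|\geq\veps\sqrt{Lm})\leq1/4.
  \end{equation}

  \emph{Large speeds.} If $\sigma^2\geq L$ then $m=m_1$. We apply the U-bound of
  $\mu^{*m_1}$ to $y\mapsto f(S_{n-m}y)$. With \eqref{eq:quarter} and the left
  invariance of $\nabla$, this gives
  \[
  \tfrac34\veps^2m_1^2\sigma^2\Esp f^2\leq\Esp(f^2|\Xi|^2)\leq C\Esp(|\nabla f|^2+f^2).
  \]
  Hence \eqref{eq:shell} holds for $\sigma\geq\sigma_0$, where $\sigma_0$ is a
  large constant.

  \emph{Bounded speeds.} If $\sigma\leq\sigma_0$ then
  $m\sigma^2\leq L+m_1\sigma_0^2$. By Lemma~\ref{le:speed}, there is a constant
  $\Lambda\geq1$ such that $\Prob(|\Xi|\geq\Lambda\sqrt m\mid S_n=g)\leq1/4$ on
  the shell. Let $\Omega=\{\veps\sqrt{Lm}\leq|y|<\Lambda\sqrt m\}$. In view of
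  \eqref{eq:quarter},
  \[
  \Esp f^2\leq2\Esp(f^2\mathbf{1}_{\Xi\in\Omega}).
  \]
  Condition on $S_{n-m}$, and set $F(y)=f(S_{n-m}y)$ and
  $\bar F=F_{B(\sqrt m)}$. On $B(\Lambda\sqrt m)$, the density $p_m$ is
  comparable to $m^{-Q/2}$. We write $F^2\leq2(F-\bar F)^2+2\bar F^2$, and use
  the Poincaré inequality \eqref{eq:SP} on this ball for the first term and
  \eqref{eq:L} for the second. We get
  \[
  \int_\Omega F^2p_m\dd y\leq Cm\int\!|\nabla F|^2p_m\dd y+\frac14\int\!F^2p_m\dd y.
  \]
  Therefore $\Esp f^2\leq Cm\Esp|\nabla f|^2+\frac12\Esp f^2$. Since
  $m\leq C/\sigma^2$, the claim \eqref{eq:shell} follows.

  \emph{Summation.} Let $0\leq\chi\leq1$ be $2$-Lipschitz, supported in $[1,4]$
  and equal to $1$ on $[\frac32,3]$. For $j\geq0$, set $\sigma_j=2^j\sigma_*$
  and $\chi_j(g)=\chi(v/\sigma_j)$. Then
  \[
  v^2\leq9\sum_j\sigma_j^2\chi_j^2+\frac Cn,\qquad
  \sum_j\chi_j^2\leq3,\qquad
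  \sum_j|\nabla\chi_j|^2\leq\frac{C}{n^2\sigma_*^2}\leq\frac Cn.
  \]
  For arbitrary $f$, we apply \eqref{eq:shell} to each $\chi_jf$ and sum. This
  gives
  \[
  \Esp(f^2|S_n|^2)\leq Cn^2\Esp|\nabla f|^2+Cn\Esp f^2.
  \]
  So the law of $\Dil_{1/\sqrt n}S_n$ satisfies \eqref{eq:U} uniformly in $n$.
  It satisfies \eqref{eq:G} uniformly by \eqref{eq:pm}, and Lemma~\ref{le:crit}
  concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:H}}\label{se:H}

We start with an observation valid on any Carnot group: stretching the last
increment moves the end point horizontally. Let $\mu=\e^{-V}\mathrm{d}x$ on the
first layer, with $V$ as in \eqref{eq:V}, and let $F(x)=f(h\exp x)$. Then
$x\cdot F'(x)=x\cdot(\nabla f)(h\exp x)$, and by integration by parts,
\[
\int\!F^2\,(x\cdot V'(x)-d)\dd\mu=2\int\!F\,x\cdot(\nabla f)(h\exp x)\dd\mu.
\]
We take $h=S_{n-1}$, and use \eqref{eq:V} and the Cauchy\,--\,Schwarz
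inequality. We obtain
\begin{equation}\label{eq:last}
  \Esp\bigl(f^2(S_n)|\xi_n|^2\bigr)\leq C\Esp\bigl((|\nabla f|^2+f^2)(S_n)\bigr).
\end{equation}

Now let $\dG=\dH$ and $\mu=\mathcal{N}(0,I_2)$, so that $\gamma_n^0$ is the law
of $\Dil_{1/\sqrt n}S_n$. The measure $\gamma_n^\beta$ is the image of
$\gamma_n^0\otimes\mathcal{N}(0,1)$ under $(g,t)\mapsto g\cdot(0,0,\beta t)$.
Central translations commute with $X$ and $Y$, so by tensorization it suffices
to treat $\beta=0$.

\emph{Exchanging increments.} We use the operation known as recutting of
polygons \cite{Adler}. For $a,b\in\dR^2$ with $a+b\neq0$, let $\varrho$ be the
reflection in the line spanned by $a+b$. The map
$(a,b)\mapsto(\varrho b,\varrho a)$ preserves $a+b$ and $a\wedge b$, hence the
product $\exp a\exp b$. Given $a+b$, it acts orthogonally on $a-b$, so it
preserves $\mu\otimes\mu$. It also exchanges the two lengths. Thus the law of
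$(S_n,|\xi_i|)$ does not depend on $i$, and \eqref{eq:last} gives
\begin{equation}\label{eq:all}
  \Esp\Bigl(f^2(S_n)\sum_{i=1}^n|\xi_i|^2\Bigr)
  \leq Cn\Esp\bigl((|\nabla f|^2+f^2)(S_n)\bigr).
\end{equation}
Since $|S_n|^2\leq n\sum_i|\xi_i|^2$, each $\mu^{*n}$ satisfies \eqref{eq:U}.

\emph{The case $n\geq3$.} Let $w_i\in\dR^2$ be the projection of $S_i$. Then
$S_3=(w_3,\frac12(w_1-w_3)\wedge w_2)$. The vector $(w_3,w_1-w_3,w_2)$ is a
nondegenerate centered Gaussian vector, so its density lies between multiples of
two isotropic Gaussian densities. The wedge product of two independent isotropic
Gaussian vectors of $\dR^2$ has a two-sided exponential law. Hence $p_3$ lies
between multiples of two functions of the form $\e^{-c(x^2+y^2+|z|)}$. So
\eqref{eq:G} holds for $n=3$, and therefore for each $n\geq3$.
Proposition~\ref{pr:unif} applies with $k=3$.

\emph{The case $n=2$.} Here \eqref{eq:G} fails. In cylindrical coordinates
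$(r,\theta,z)$, the fields $\partial_r$ and
$\frac1r\partial_\theta+\frac r2\partial_z$ form an orthonormal horizontal
frame. Since $S_2=(\xi_1+\xi_2,-\frac14(\xi_1+\xi_2)\wedge(\xi_1-\xi_2))$, the
law $\nu$ of $S_2$ has density
\[
p=\frac cr\,\e^{-\Phi/2}\quad\text{where}\quad\Phi=\frac{r^2}2+\frac{8z^2}{r^2},
\]
and $\Phi(S_2)\leq|\xi_1|^2+|\xi_2|^2$. Let $\Theta=\Phi+\log_+(1/r)$. We claim
that
\begin{equation}\label{eq:Theta}
  \int\!f^2\Theta\dd\nu\leq C\int\!(|\nabla f|^2+f^2)\dd\nu.
\end{equation}
The term $\Phi$ is controlled by \eqref{eq:all}. For the other term, fix
$(\theta,z)$. The radial weight $\psi(r)=\e^{-\Phi/2}$ satisfies
$\psi(t)\leq\e\,\psi(r)$ for $t\leq r\leq2$. For $t\leq1$ we have
$f(t)^2\leq C\int_t^2(f^2+(\partial_rf)^2)\dd r$, and hence
\[
f(t)^2\psi(t)\leq C\int_0^2(f^2+(\partial_rf)^2)\,\psi\dd r.
\]
We integrate against $\log(1/t)\dd t$ on $(0,1)$, and then in $(\theta,z)$.
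This proves \eqref{eq:Theta}.

Let $\omega=r\e^{-\Phi}$, extended by zero on the axis. From $r^2\leq2\Phi$ and
$r|\nabla\Phi|\leq6\Phi$, we see that $\omega$ is Lipschitz, with
$\omega^2+|\nabla\omega|^2\leq Cp$. Moreover
$\log(p/\omega^{2s})\leq C(1+\Theta)$. So \eqref{eq:def} and \eqref{eq:Theta}
give the defective inequality. Each sublevel set of $\Theta$ is a compact subset
of the connected open set $\{r>0\}$. It is thus covered by a connected finite
union of balls with closures in $\{r>0\}$. On this union, $p$ is bounded above
and below, and \eqref{eq:SP} gives a Poincaré inequality. We conclude as in
Lemma~\ref{le:crit}, with \eqref{eq:Theta} in place of \eqref{eq:U}.

\emph{The case $n=1$.} Fix a nonzero $\varphi\in\mathcal{C}_c^\infty(0,\infty)$,
and let $\psi$ be smooth on the circle, with mean square one. Take
$f=\varphi(r)(\psi(\theta)-2z\psi'(\theta)/r^2)$ near the plane $\{z=0\}$, which
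carries $\mu$. On this plane, $|\nabla f|^2=\varphi'(r)^2\psi(\theta)^2$. The
energy does not depend on $\psi$, whereas the entropy is unbounded as $\psi$
concentrates. \qed

\section{Proof of Theorem~\ref{th:two}}\label{se:two}

By Proposition~\ref{pr:unif}, it is enough to prove \eqref{eq:G} and
\eqref{eq:U} for a fixed $n\geq n_0$. For fixed $n$, the term $V_1$ changes
$\mu^{*n}$ by a factor bounded above and below, and centering plays no role. We
thus assume that $\mu=\e^{-V}\mathrm{d}x$. Note that
$c|x|^2-C\leq V(x)\leq C(1+|x|^2)$.

A \emph{polygon} is a point $a=(a_1,\ldots,a_n)$ of $(\dR^d)^n$. Its vertices
are $w_0=0$ and $w_i=a_1+\cdots+a_i$, and its end point is
\[
\pi(a)=\exp a_1\cdots\exp a_n
=\Bigl(w_n,\frac12\sum_{i=1}^n[w_{i-1},w_i]\Bigr)\in\dR^d\times\dR^q.
\]
Let $\tau_g$ be the Hausdorff measure on the regular part of $\pi^{-1}(g)$,
divided by the Jacobian of $\pi$. The next proof shows that the polynomial map
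$\pi$ has regular points, so almost every point is regular. By the coarea
formula,
\[
p_n(g)=\int\!\e^{-\mathcal{V}}\dd\tau_g\quad\text{where}\quad
\mathcal{V}(a)=\sum_iV(a_i).
\]

\begin{lemma}[Correcting the end point]\label{le:open}
  For all $\Lambda,\eta>0$, there are $\veps,c>0$ such that if $R\geq1$,
  $|b|\leq\Lambda R$ and $|\pi(b)^{-1}g|\leq\veps R$, then
  $\tau_g(\{a:|a-b|<\eta R\})\geq c$.
\end{lemma}

\begin{proof}
  We first show that regular points are dense in every fiber of $\pi$. Let
  $N=d(q+1)$, so that $2N<n$. Move the vertices $w_2,w_4,\ldots,w_{2N}$ by
  vectors $\zeta_1,\ldots,\zeta_N$. No two of these vertices are adjacent, so
  the end point moves by the central vector
  $\frac12\sum_j[w_{2j-1}-w_{2j+1},\zeta_j]$, which is linear in $\zeta$. Split
  the indices $j$ into $d$ groups of size $q+1$. In the $\alpha$-th group, take
  for the $\zeta_j$ multiples of the $\alpha$-th basis vector of $\dR^d$. Since
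  $q+1>q$, we can choose them not all zero and with zero total contribution.

  Then the $\zeta_j$ span $\dR^d$, and the polygons with vertices
  $w_{2j}+t\zeta_j$ all have the same end point. For all but finitely many $t$,
  these vertices span $\dR^d$, and so do the differences of consecutive even
  vertices. Such a polygon is regular. Indeed, the derivative of $\pi$ in the
  vertex $w_{2j-1}$ is $\frac12[w_{2j-2}-w_{2j},\cdot\,]$, so these derivatives
  span $[\dR^d,\dR^d]=\dR^q$, while the derivative in $w_n$ projects onto
  $\dR^d$.

  Given $b_0$, choose a regular point of its fiber within distance $\eta/4$. By
  the implicit function theorem there, $\tau_g(\{|a-b|<\eta\})$ is bounded below
  for $(b,g)$ near $(b_0,\pi(b_0))$. The case $R=1$ follows by compactness of
  $\{|b|\leq\Lambda\}$. The general case follows from
  $\pi(Ra)=\Dil_R\pi(a)$, which produces a factor $R^{dn-Q}\geq1$.
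\end{proof}

\begin{lemma}[Bounded density]\label{le:bdd}
  For every $\theta>0$, the function $g\mapsto\int\e^{-\theta\mathcal{V}}\dd\tau_g$
  is essentially bounded.
\end{lemma}

\begin{proof}
  Since $\e^{-\theta V}\leq C\e^{-c|x|^2}$, it suffices to bound $p_n$ for
  isotropic Gaussian increments. Given $w_n$, the vector $(w_1,\ldots,w_{n-1})$
  is then Gaussian, with a nondegenerate covariance independent of $w_n$. Let
  $z$ be the central part of $S_n$, and let $\lambda\in\dR^q\setminus\{0\}$.
  Then $\lambda\cdot z$ is a polynomial of degree two in this vector, with
  quadratic part $\frac12\sum_{i=2}^{n-1}\lambda\cdot[w_{i-1},w_i]$. The matrix
  of this form is the tensor product of a skew tridiagonal matrix, of rank at
  least $n-2$, and of the nonzero skew form $\lambda\cdot[\cdot,\cdot]$. Its
  rank is at least $2(n-2)$.

  For a standard real Gaussian variable $\Gamma$ and real $t,t'$, we have
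  $|\Esp\e^{\mathrm{i}(t\Gamma^2+t'\Gamma)}|\leq(1+4t^2)^{-1/4}$. We diagonalize
  and use the compactness of the unit sphere of $\dR^q$. This gives
  \[
  |\Esp(\e^{\mathrm{i}\lambda\cdot z}\mid w_n)|\leq C(1+|\lambda|)^{-(n-2)},
  \]
  which is integrable in $\lambda$ because $n-2>q$.
\end{proof}

\emph{Gaussian bounds.} On $\pi^{-1}(g)$ we have $|g|\leq\sqrt n\,|a|$, so
$\e^{-\mathcal{V}}\leq C\e^{-c|g|^2}\e^{-\mathcal{V}/2}$. The upper bound in
\eqref{eq:G} follows from Lemma~\ref{le:bdd}. The lower bound follows from
Lemma~\ref{le:open} with $b=0$, $\eta=1$ and $R=\max(1,|g|/\veps)$. In
particular $p_n(g)\geq\e^{-C_0|g|^2}$ for $|g|\geq1$ and some $C_0>0$.

\emph{The last increment is long.} By \eqref{eq:last}, the U-bound follows if we
find $\veps>0$ such that
\begin{equation}\label{eq:long}
  P:=\Prob(|\xi_n|\leq\veps R\mid S_n=g)\leq1/2
  \quad\text{for $R:=|g|$ large enough.}
\end{equation}
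Let $\veps,\theta\in(0,\frac12]$. Let $I$ be the minimum of $\mathcal{V}$ on
$\{a\in\pi^{-1}(g):|a_n|\leq\veps R\}$, a set which we may suppose nonempty. By
Lemma~\ref{le:bdd},
\[
P\leq C_\theta\,\e^{-(1-\theta)I}/p_n(g).
\]
If $I\geq4C_0R^2$, then $P\leq C_\theta\e^{-C_0R^2}$. Otherwise a minimizer $a$
satisfies $|a|\leq\Lambda R$, with $\Lambda$ independent of $\veps$ and
$\theta$. Moreover $|a_j|\geq R/(2n)$ for some $j<n$.

Let $b$ be the polygon obtained by deleting $a_n$ and replacing $a_j$ with the
two increments $(1-t)a_j$ and $ta_j$. It has $n$ sides, and satisfies
$|b|\leq\Lambda R$ and $|\pi(b)^{-1}g|\leq\veps R$. By \eqref{eq:V}, for
$0<t\leq\frac12$,
\[
V((1-t)a_j)+V(ta_j)\leq V(a_j)-\frac{t|a_j|^2}{2A}+Ct^2|a_j|^2+C.
\]
Fixing $t$ small, we get $\mathcal{V}(b)\leq I-c_1R^2+C$, with $c_1>0$
independent of $\veps$ and $\theta$. By \eqref{eq:V} again, we can fix $\eta$ so
small that $\mathcal{V}\leq\mathcal{V}(b)+c_1R^2/4$ within distance $\eta R$ of
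$b$. We now take $\veps$ as in Lemma~\ref{le:open}, and $\theta$ such that
$4C_0\theta\leq c_1/4$. Then $p_n(g)\geq c\,\e^{-I+3c_1R^2/4}$, and so
$P\leq C\e^{-c_1R^2/2}$. This proves \eqref{eq:long} and the theorem. \qed

\section{Proof of Theorem~\ref{th:three}}\label{se:three}

The inequality passes to the image of $\mu^{*n}$ in a quotient group. We may
therefore assume that $\dG$ is free of step three, with generators $X,Y_1,Y_2$.
Fix $n\geq3$. What breaks down is Lemma~\ref{le:open}, because of the rigidity
of the line $\exp(tX)$, a phenomenon which goes back to \cite{BH}. We shall find
points around which the minimal energy of polygons hardly decreases in any
direction, and contradict Lemma~\ref{le:growth}.

Consider a horizontal path started at $e$, with projection
$(x,w)\in\dR\times\dR^2$. The final values of $x$ and $w$, and the quantities
\[
\mathcal{A}=\frac12\int\!w\wedge\mathrm{d}w\quad\text{and}\quad
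M=\int\!w\otimes w\dd x,
\]
are linear combinations of iterated integrals of order at most three. So they
are functions of the end point in $\dG$. For a polygon with increments
$(u_i,w_i-w_{i-1})$, where $w_0=0$, we have
$\mathcal{A}=\frac12\sum_iw_{i-1}\wedge w_i$ and
\[
M=\sum_{i=1}^nu_iM_i\quad\text{where}\quad
M_i=\int_0^1\bigl((1-t)w_{i-1}+tw_i\bigr)^{\otimes2}\dd t.
\]
Each $M_i$ is positive semidefinite, and its range is spanned by $w_{i-1}$ and
$w_i$. The \emph{energy} of the polygon is
$\sum_iu_i^2+\sum_i|w_i-w_{i-1}|^2$.

\begin{lemma}[Two increments are lost]\label{le:lost}
  There are $\eta,C>0$ with the following property. Suppose that
  $\sum_iw_i\otimes w_i=I_2$, and set
  \[
  a=\sum_iu_i-1\quad\text{and}\quad\Delta=\sum_iu_iM_i-a\,w_n\otimes w_n.
  \]
  If $|a|\leq\eta$ and $\|\Delta\|\leq\eta$, then
  $\sum_iu_i^2\geq\frac1{n-2}-C\|\Delta\|$.
\end{lemma}

\begin{proof}
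  Otherwise there is a sequence of polygons along which $a\to0$ and
  $\Delta\to0$, and whose $l$-th term satisfies
  $\sum_iu_i^2<\frac1{n-2}-l\|\Delta\|$. A subsequence converges to a polygon
  whose vertices $w_i$ span $\dR^2$, and such that
  \[
  \sum_iu_i=1,\qquad\sum_iu_iM_i=0,\qquad\sum_iu_i^2\leq\frac1{n-2}.
  \]
  Let us identify this limit. The $u_i$ cannot all be positive, since the $M_i$
  do not all vanish.

  Suppose that $u_i\leq0$ for exactly one $i$. Then
  $|u_i|M_i=\sum_{j\neq i}u_jM_j$, so all the vertices lie in the span of
  $w_{i-1}$ and $w_i$. These two vectors are thus independent, and $i\geq2$. Let
  $\ell$ be the linear form with $\ell(w_{i-1})=-2$ and $\ell(w_i)=1$, and let
  $t=\ell(w_{i-2})$. Then
  \[
  M_i(\ell,\ell)=\frac{4-2+1}3=1\quad\text{and}\quad
  M_{i-1}(\ell,\ell)=\frac{t^2-2t+4}3\geq1.
  \]
  Hence $|u_i|\geq u_{i-1}>0$. The sum of the other $n-2$ numbers $u_j$ is then
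  at least $1$, which forces $\sum_ju_j^2>\frac1{n-2}$. This is impossible.

  So at least two of the $u_i$ are nonpositive. By the Cauchy\,--\,Schwarz
  inequality, exactly two of them vanish and the others are equal to
  $\frac1{n-2}$. Then $M_j=0$ whenever $u_j\neq0$. Thus $w_i\neq0$ implies
  $u_i=0$, and also $u_{i+1}=0$ if $i<n$. As at least two vertices are nonzero,
  we conclude that $u_{n-1}=u_n=0$, that $w_j=0$ for $j\leq n-2$, and that
  $(w_{n-1},w_n)$ is a basis.

  Now consider the linear system, whose unknown is a symmetric bilinear form
  $\mathcal{B}$,
  \[
  \langle\mathcal{B},M_{n-1}\rangle=\langle\mathcal{B},M_n\rangle
  =\langle\mathcal{B},w_n\otimes w_n\rangle=1.
  \]
  For the limit polygon, in the basis $(w_{n-1},w_n)$, it reads
  $\mathcal{B}_{11}/3=(\mathcal{B}_{11}+\mathcal{B}_{12}+\mathcal{B}_{22})/3
  =\mathcal{B}_{22}=1$. Its unique solution is the positive definite matrix
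  $\bigl(\begin{smallmatrix}3&-1\\-1&1\end{smallmatrix}\bigr)$. So, far enough
  along the subsequence, the system has a bounded positive definite solution,
  and $u_j>0$ for $j\leq n-2$. For these polygons,
  \[
  a+\langle\mathcal{B},\Delta\rangle=\sum_iu_i\langle\mathcal{B},M_i\rangle
  \geq u_{n-1}+u_n.
  \]
  It follows that $\sum_{j\leq n-2}u_j\geq1-C\|\Delta\|$. Hence
  $\sum_ju_j^2\geq\frac1{n-2}-C\|\Delta\|$, a contradiction for large $l$.
\end{proof}

For $\delta>0$, let us define
\[
g_\delta=\exp(X)\exp(\delta Y_1)\exp(\delta Y_2)\quad\text{and}\quad r=\delta^{7/4}.
\]
Cutting the first segment into $n-2$ equal parts, we see that $g_\delta$ is the
end point of a polygon with $n$ sides and energy $\frac1{n-2}+2\delta^2$.

\begin{lemma}[Flatness of the energy]\label{le:flat}
  If $\delta$ is small enough, then every polygon with $n$ sides which ends in
  $B(g_\delta,r)$ has energy at least $\frac1{n-2}$.
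\end{lemma}

\begin{proof}
  We may assume that the energy is at most $1$. At $g_\delta$ we have $x=1$,
  $w=(\delta,\delta)$, $\mathcal{A}=\delta^2/2$ and $M=0$. Join $g_\delta$ to
  the end point of the polygon by a horizontal curve of length less than $r$.
  Along this curve, $|w|\leq C\delta$ and $|w-w_n|\leq r$. Therefore, with
  $a=\sum_iu_i-1$,
  \[
  |a|\leq r,\qquad\mathcal{A}\geq\delta^2/4,\qquad
  \|M-a\,w_n\otimes w_n\|\leq C\delta r^2=C\delta^{9/2}.
  \]
  Let $T=\sum_iw_i\otimes w_i$. Then
  \begin{equation}\label{eq:T}
    \|T\|\leq n^2\sum_i|w_i-w_{i-1}|^2\leq n^2
    \quad\text{and}\quad
    \det T=\sum_{i<j}(w_i\wedge w_j)^2\geq\frac{4\mathcal{A}^2}n\geq c\delta^4.
  \end{equation}
  In particular $\|T^{-1}\|=\|T\|/\det T\leq C\delta^{-4}\|T\|$. We apply
  Lemma~\ref{le:lost} to the $u_i$ and to the vertices $T^{-1/2}w_i$, for which
  $\|\Delta\|\leq C\delta^{1/2}\|T\|$. Together with \eqref{eq:T}, it shows that
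  the energy is at least
  \[
  \frac1{n-2}-C\delta^{1/2}\|T\|+\frac{\|T\|}{n^2}.
  \]
  This is at least $\frac1{n-2}$ for small $\delta$.
\end{proof}

Suppose now that $\nu=\mu^{*n}$ satisfies $\LS(C)$. It has a Gaussian moment
because $|S_n|\leq\sum_i|\xi_i|$, so it satisfies \eqref{eq:U} by
Lemma~\ref{le:crit}. Let $K$ be the constant of Lemma~\ref{le:growth}, which
does not depend on $\delta$. Fix a small $\delta$, set $g=\Dil_Rg_\delta$, and
let $R\to\infty$. By Lemma~\ref{le:flat} and scaling,
\[
\nu(B(g,Rr))\leq\Prob\Bigl(\sum_i|\xi_i|^2\geq\frac{R^2}{n-2}\Bigr)
=\exp\Bigl(-\frac{R^2}{2(n-2)}+o(R^2)\Bigr).
\]
All the polygons close to the one which defines $g_\delta$ end in
$B(g_\delta,r/2)$. Hence
\[
\nu(B(g,Rr/2))\geq\exp\Bigl(-\frac{R^2}{2(n-2)}-\delta^2R^2-o(R^2)\Bigr).
\]
Finally $B(g,Rr)$ is disjoint from $B(R/2)$, since $|g_\delta|\geq1$. By
Lemma~\ref{le:growth}, the ratio of these two measures is at least
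$2^{R^2r/(4K)-1}$. We obtain $\delta^{7/4}\log2\leq4K\delta^2$, which is false
for small $\delta$. \qed

\section{Proof of Theorem~\ref{th:conv}}\label{se:conv}

The measure $\mu$ satisfies \eqref{eq:U} by Lemma~\ref{le:crit}, and each of its
convolution powers satisfies \eqref{eq:G}. By Proposition~\ref{pr:unif} with
$k=1$, it remains to prove \eqref{eq:U} for each fixed $n$. We argue by
induction, and suppose that $\nu=\mu^{*(n-1)}$ satisfies \eqref{eq:U}, with $K$
as in Lemma~\ref{le:growth}. Let $A$ be the constant in \eqref{eq:G} for the
density $p_1$ of $\mu$. Let $R=|g|\geq2K$ and $\veps\leq\frac14$. Then
\[
\Prob(|\xi_n|<\veps R\mid S_n=g)
=\frac{\int_{B(g,\veps R)}p_1(h^{-1}g)\,\nu(\mathrm{d}h)}
{\int p_1(h^{-1}g)\,\nu(\mathrm{d}h)}
\leq A^2\e^{4A\veps^2R^2}\,\frac{\nu(B(g,\veps R))}{\nu(B(g,2\veps R))}.
\]
By Lemma~\ref{le:growth}, the last ratio is at most $2^{1-\veps R^2/(2K)}$. We
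fix $\veps$ so small that $4A\veps<\frac{\log2}{2K}$. The conditional
probability then tends to zero as $R\to\infty$, and so
\[
|g|^2\leq C+C\Esp(|\xi_n|^2\mid S_n=g).
\]
On the other hand, the U-bound of $\mu$, applied to $y\mapsto f(S_{n-1}y)$,
gives \eqref{eq:last}. These two inequalities yield \eqref{eq:U} for $\mu^{*n}$.
\qed

\begin{thebibliography}{99}

\bibitem{Adler} V.~E. Adler, \emph{Recuttings of polygons}, Funct. Anal. Appl.
  \textbf{27} (1993), 141--143.

\bibitem{Alex} G.~K. Alexopoulos, \emph{Centered densities on Lie groups of
    polynomial volume growth}, Probab. Theory Related Fields \textbf{124}
  (2002), 112--150.

\bibitem{BBBC} D.~Bakry, F.~Baudoin, M.~Bonnefont and D.~Chafaï, \emph{On
    gradient bounds for the heat kernel on the Heisenberg group}, J. Funct.
  Anal. \textbf{255} (2008), 1905--1938.

\bibitem{BY} F.~Baudoin and G.~Yang, \emph{Li--Yau inequalities on Dirichlet
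    spaces}, arXiv:2612.09973 (2026).

\bibitem{BCH} M.~Bonnefont, D.~Chafaï and R.~Herry, \emph{On logarithmic Sobolev
    inequalities for the heat kernel on the Heisenberg group}, Ann. Fac. Sci.
  Toulouse Math. (6) \textbf{29} (2020), 335--355.

\bibitem{BH} R.~L. Bryant and L.~Hsu, \emph{Rigidity of integral curves of rank
    2 distributions}, Invent. Math. \textbf{114} (1993), 435--461.

\bibitem{Chafai} D.~Chafaï, \emph{Entropies, convexity, and functional
    inequalities}, J. Math. Kyoto Univ. \textbf{44} (2004), 325--363,
  arXiv:math/0211103.

\bibitem{CW} T.~A. Courtade and E.~Wang, \emph{Subadditivity of the log-Sobolev
    constant on convolutions}, arXiv:2508.19648 (2025).

\bibitem{Eldredge} N.~Eldredge, \emph{Gradient estimates for the subelliptic
    heat kernel on H-type groups}, J. Funct. Anal. \textbf{258} (2010),
  504--533.

\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J.
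  Math. \textbf{97} (1975), 1061--1083.

\bibitem{HSC} W.~Hebisch and L.~Saloff-Coste, \emph{Gaussian estimates for
    Markov chains and random walks on groups}, Ann. Probab. \textbf{21} (1993),
  673--709.

\bibitem{HZ} W.~Hebisch and B.~Zegarliński, \emph{Coercive inequalities on
    metric measure spaces}, J. Funct. Anal. \textbf{258} (2010), 814--851,
  arXiv:0905.1713.

\bibitem{HS} R.~Holley and D.~Stroock, \emph{Logarithmic Sobolev inequalities
    and stochastic Ising models}, J. Statist. Phys. \textbf{46} (1987),
  1159--1194.

\bibitem{Jerison} D.~Jerison, \emph{The Poincaré inequality for vector fields
    satisfying Hörmander's condition}, Duke Math. J. \textbf{53} (1986),
  503--523.

\bibitem{Li} H.-Q. Li, \emph{Estimation optimale du gradient du semi-groupe de
    la chaleur sur le groupe de Heisenberg}, J. Funct. Anal. \textbf{236}
  (2006), 369--394.

\bibitem{MZ} S.-C. Mao and Y.~Zhang, \emph{On gradient estimates of the heat
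    semigroups on step-two Carnot groups}, arXiv:2405.08605 (2024).

\bibitem{Raugi} A.~Raugi, \emph{Théorème de la limite centrale sur les groupes
    nilpotents}, Z. Wahrsch. Verw. Gebiete \textbf{43} (1978), 149--172.

\bibitem{Rothaus} O.~S. Rothaus, \emph{Analytic inequalities, isoperimetric
    inequalities and logarithmic Sobolev inequalities}, J. Funct. Anal.
  \textbf{64} (1985), 296--313.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan, \emph{Limit theorems for
    random walks on Lie groups}, Sankhy\=a Ser. A \textbf{35} (1973), 277--294.

\bibitem{VSC} N.~Th. Varopoulos, L.~Saloff-Coste and T.~Coulhon, \emph{Analysis
    and geometry on groups}, Cambridge Tracts in Mathematics 100, Cambridge
  University Press, 1992.

\end{thebibliography}

\end{document}
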